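# Unbounded Sign-Rank of Two Halfspaces, with Consequences for Abstention and Deferral

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that may abstain or defer decides both whether to answer and what to answer. When these decisions are linear, its decision regions are intersections of two halfspaces. We prove that no fixed number of features turns such regions into halfspaces, even for inputs in $\mathbb R^3$ and even if the features are chosen after seeing the sample. More precisely, the entrywise AND of two explicit matrices of sign-rank at most three has unbounded sign-rank. This resolves the question of Hatami, Hatami, Pires, Tao and Zhao on whether bounded sign-rank is preserved under intersection. The input dimension and the sign-rank of the two factors are both optimal.

We derive two consequences for learning. No finite-dimensional space of rejectors reproduces linear score-based abstention. No convex upper bound on the deferral loss, with any finite number of parameters, has infimum zero on all linearly realizable distributions.

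## 1 Introduction

A model can avoid costly errors by declining some inputs or passing them to an expert. This option changes the geometry of prediction. A linear predictor paired with a linear rejector outputs a given label on a wedge, whereas the predictor alone outputs it on a halfspace.

Can a richer feature map remove this difference? A positive answer would reduce realizable deferral to linear separation, and hence to convex optimization. We show that the answer is negative in every input dimension from three on.

The study of abstention goes back to Chow (1970). Two formulations are now standard: the *predictor-rejector* formulation (Cortes et al., 2016) and the *score-based* formulation (Mozannar and Sontag, 2020). Mao (2025) gives consistency guarantees for both, and exhibits a linear predictor-rejector rule that linear scores cannot express. Mozannar et al. (2023) showed that the usual convex deferral surrogates are not realizable $\mathcal H$-consistent in the sense of Long and Servedio (2013). The realizable-consistent surrogates of Mao (2025) either use two stages or are not jointly convex. These results leave open what larger feature spaces can achieve.

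The least number of features that linearizes a class is its *sign-rank* (Paturi and Simon, 1986). Minsky and Papert (1969) proved that polynomial features of bounded degree do not suffice for two halfspaces, and Sherstov (2013) obtained the optimal degree bound on the Boolean cube. Much less is known for arbitrary features. Bun, Mande and Thaler (2021) showed that intersection can raise sign-rank from $d$ to $d^{\Omega(\log d)}$. Counting gives classes of bounded VC dimension and unbounded sign-rank (Ben-David et al., 2002; Alon et al., 2016), but there are too few intersections of halfspaces for that argument to apply.

Hatami et al. (2022) asked whether the sign-rank of an intersection is bounded by *any* function of the sign-ranks of its two parts. An equivalent question is whether every semialgebraic family of bounded complexity has bounded sign-rank (see also Hatami and Hatami, 2024). Such families contain large monochromatic submatrices (Alon et al., 2005). For this reason the classical lower-bound methods, including that of Forster (2002), give only constants.

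Section 2 fixes the definitions, Section 3 states the sign-rank results, and Section 4 applies them to abstention and deferral. Complete proofs are in the appendices. Our contributions are:

- An explicit intersection of two matrices of sign-rank at most three whose sign-rank is unbounded.
- Upper bounds showing that this cannot happen in the plane, or when one factor has sign-rank two.
- A characterization of the Boolean functions that preserve bounded sign-rank.
- A separation between the two abstention formulations, and a negative result for convex deferral surrogates, both valid for any finite number of parameters.

## 2 Preliminaries

The label set is $\{1,2\}$, and linear functions may include an offset.

**Predictor-rejector formulation.** A predictor $h(x,y)$ and a rejector $r(x)$ abstain when $r(x)\le 0$. Otherwise they predict $\mathsf h(x)=\operatorname{argmax}_y h(x,y)$. If abstaining means deferring to an expert at cost $c(x,y)$, the deferral loss is
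$$\mathsf L_{\rm def}(h,r,x,y)=1_{\mathsf h(x)\ne y}\,1_{r(x)>0}+c(x,y)\,1_{r(x)\le 0}.$$

**Score-based formulation.** A third score $h(x,3)$ is added. The learner abstains when $h(x,3)\ge\max\{h(x,1),h(x,2)\}$, and otherwise predicts the label with the higher score.

**Sign-rank.** For a $\pm1$ matrix $M$, let $\operatorname{rank}_\pm(M)$ be the least rank of a real matrix $P$ with $M_{ij}P_{ij}>0$ for all $i,j$. The sign-rank of a class of sets is the supremum of this quantity over its finite membership matrices. We write $\wedge$ for the entrywise minimum.

## 3 Sign-Rank of Intersections of Two Halfspaces

### 3.1 Main result

Let $X=\mathbb R\times\mathbb R^2$ and $W=\mathbb R^2\times\mathbb R^2$. For $x=(a,s)\in X$ and $w=(b,t)\in W$, define
$$g(x,w)=s+t+ab\in\mathbb R^2,\qquad F(x,w)=\begin{cases}+1&\text{if } g_1>0\text{ and }g_2>0,\\-1&\text{otherwise.}\end{cases}$$
Each $w$ describes an intersection of two halfspaces of $\mathbb R^3$, and each $g_i$ has rank three.

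**Theorem 1 (Unbounded sign-rank).** *Let $M_n=(F(x,w))$, where $x$ and $w$ range over the integer points of $[-n,n]^3$ and $[-n,n]^4$. Then $\operatorname{rank}_\pm(M_n)\to\infty$.*

Since $M_n=\operatorname{sign}(g_1-\frac12)\wedge\operatorname{sign}(g_2-\frac12)$, bounded sign-rank is not preserved under intersection. In communication terms, the problems of constant unbounded-error cost are not closed under AND.

Appendices A–C contain the proof. Its starting point is the obstruction of Minsky and Papert. If the features were smooth, the leading Taylor term at the edge of a wedge would be even or odd, whereas a quadrant is neither. The difficulty is that features on finite grids are arbitrary and may span wildly different magnitudes. Proposition 2 below shows that such features can succeed in the plane.

We overcome this in three steps.

1. For a representation of minimal rank, a Schur complement inequality shows that any degree of vanishing along the edges can be squared.
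2. If this vanishing were unbounded, the features would converge over a non-Archimedean field. We exclude this by a connectedness argument, and obtain a nondegenerate real limit.
3. Averaging along lines gains half a derivative. Iterating this makes the limit regular enough for the parity obstruction to apply.

The proof uses Forster's normalization, ultralimits in the spirit of Elek and Szegedy (2012), and the smoothing property of the X-ray transform (Natterer, 1986). The idea of gaining regularity by integration comes from the theory of functional equations (Járai, 2005).

### 3.2 Optimality and general Boolean combinations

**Proposition 2 (Optimality).** *(a) Intersections of two halfplanes have sign-rank at most $12$. (b) If $\operatorname{rank}_\pm(A)\le2$, then $\operatorname{rank}_\pm(A\wedge B)\le4\operatorname{rank}_\pm(B)+4$.*

The proof (Appendix D) uses the standard device of exponentially large weights. Theorem 1 also settles every other way of combining halfspaces.

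**Corollary 3 (Boolean combinations).** *Let $f\colon\{\pm1\}^k\to\{\pm1\}$ and $d\ge3$. The class of functions $f(\operatorname{sign}h_1,\dots,\operatorname{sign}h_k)$, with each $h_i$ linear on $\mathbb R^d$, has finite sign-rank if and only if $f$ is, up to sign, the product of a subset of its variables.*

## 4 Consequences for Abstention and Deferral

### 4.1 Comparison of the two formulations

The example of Mao (2025) shows that passing from rejectors to scores can require more complex functions. The next theorem shows that cubic scores always suffice for this, while no finite-dimensional space suffices in the other direction.

**Theorem 4 (Separation of the formulations).**

*(a) Every linear predictor-rejector rule is a score-based rule with polynomial scores of degree at most three.*

*(b) For every $m$ there is a finite set $S\subset\mathbb R^3$ with the following property. For every $m$-dimensional vector space of rejectors, some linear score-based rule has an abstention region on $S$ that no rejector in the space reproduces.*

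### 4.2 Negative result for convex surrogate losses

The single-stage realizable consistency proof of Mao (2025) rests on two properties: the surrogate upper-bounds the target loss, and its infimum is zero on realizable distributions. For deferral, these properties are incompatible with convexity, however the hypotheses are parametrized.

**Theorem 5 (No convex relaxation of realizable deferral).** *Let the inputs lie in $\mathbb R^3$, and let $c(x,y)=1_{y\ne2}$ be the error of an expert who always predicts $2$. Let $\Theta\subseteq\mathbb R^m$ be convex, and assign an arbitrary pair $(h_z,r_z)$ to each $z\in\Theta$. Let $\mathsf L(z,x,y)\ge \mathsf L_{\rm def}(h_z,r_z,x,y)$ be convex in $z$. Then there is a finitely supported distribution on which a linear predictor-rejector pair has zero deferral loss, but $\inf_{z}\mathbb E[\mathsf L(z,x,y)]>0$.*

Both theorems are proved in Appendix D. The passage from a convex relaxation to a halfspace representation is a separation argument, also used by Chornomaz et al. (2025).

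## 5 Conclusion

Two linear decisions in three dimensions cannot be replaced by one linear decision in any fixed dimension. This resolves the intersection problem for sign-rank and gives a dimension-free limitation on convex surrogates for deferral.

Our proof uses compactness and gives no growth rate for $\operatorname{rank}_\pm(M_n)$. It concerns exact representation, so it does not imply computational hardness of learning; see Alman et al. (2026) for subexponential algorithms. A quantitative version is the natural next question.

## Appendix A. Useful Lemmas

### A.1 Incidence geometry

Let $Z=\{g=0\}\subset X\times W$, with the measure $\zeta=da\,ds\,db=da\,db\,dt$. We identify $w$ with the line $\{x:(x,w)\in Z\}$, the edge of its wedge. For a Borel set $B\subset X$, let $\Lambda(B)$ be the set of lines meeting $B$ in positive length. Define
$$Rf(b,t)=\int f(a,-t-ab)\,da,\qquad R^*f(a,s)=\int f(b,-s-ab)\,db,$$
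$$\operatorname{mass}(\varphi,\varphi')=\int_Z\varphi(x)\varphi'(w)\,e^{-|x|^2-|w|^2}\,d\zeta .$$
We write $H^\gamma$ for the $L^2$ Sobolev spaces, and use the standard fact that $H^\gamma\cap L^\infty$ is an algebra for $\gamma\ge0$.

**Lemma 6.**

*(a) For $\gamma\ge0$, both $R$ and $R^*$ map compactly supported $H^\gamma$ functions into $H^{\gamma+1/2}_{\rm loc}$.*

*(b) The mass is weak-$*$ continuous on bounded subsets of $L^\infty\times L^\infty$. For $[0,1]$-valued functions supported in fixed balls, $\operatorname{mass}(\varphi,\varphi')\le C(\int\varphi)^{1/2}(\int\varphi')^{5/8}$.*

*(c) If $B_1,B_2\subset X$ are non-null, so is $\Lambda(B_1)\cap\Lambda(B_2)$.*

*Proof.* (a) Take Fourier transforms in $s$ and $t$. At frequency $\xi$, $R$ has kernel $e^{ia\,\xi\cdot b}$. On bounded ranges of $a$ and $b$, Plancherel's theorem bounds the norm of this operator, and of its adjoint, by $C(1+|\xi|)^{-1/2}$. Also,
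$$\partial_{b_i}Rf=\partial_{t_i}R(af),\qquad \partial_aR^*f=\sum_i\partial_{s_i}R^*(b_if).$$
So for integers $j\ge0$, the local $H^j$ norm of the image is at most $C\|(1+|\xi|)^{j-1/2}\hat f\|_2$. Interpolation extends this to real $j\ge0$.

(b) Continuity follows from (a), Rellich's theorem and truncation. The inequality follows from the embedding $H^{1/2}(\mathbb R^4)\subset L^{8/3}$ and Hölder's inequality.

(c) The map sending $(w,a_1,a_2)$ to the two points of $w$ with first coordinates $a_1\neq a_2$ is a diffeomorphism onto a conull subset of $X^2$. ∎

For $\delta=(\delta_0,\delta')\in X$, let $w+\delta=(b,\,t-\delta'-\delta_0b)$ be the translate of the line $w$. The map $(x,w)\mapsto(x+\delta,w+\delta)$ preserves $Z$ and $\zeta$. By continuity of translation, every bounded measurable $v$ satisfies $v(w+\rho\delta)\to v(w)$ locally in measure as $\rho\to0$.

**Lemma 7 (Parity obstruction).** *Let $Fp\ge0$ almost everywhere on $X\times W$, and let $Y\subset Z$ be Borel. Suppose that $\rho^{-m}p(x,w+\rho\delta)\to q_{x,w}(\delta)$ locally in measure on $Y\times X$ as $\rho\downarrow0$, where $q_{x,w}$ is a homogeneous polynomial of degree $m\ge 0$. Then $q_{x,w}=0$ for almost every $(x,w)\in Y$.*

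*Proof.* The map $(x,w,\delta)\mapsto(x,w+\rho\delta)$ is a submersion from $Z\times X$ to $X\times W$, and $g(x,w+\rho\delta)=-\rho(\delta'+\delta_0b)$. So for almost every $(x,w)$, the polynomial $q_{x,w}$ is nonnegative where both coordinates of $\delta'+\delta_0b$ are negative, and nonpositive elsewhere.

If $m$ is even, comparing $\delta$ with $-\delta$ shows that it vanishes on the first region. If $m$ is odd, it vanishes where the two coordinates have opposite signs. Both regions are open. ∎

### A.2 Systems

Fix a free ultrafilter on $\mathbb N$. The data of a system, and the sets, points, vectors and scalars chosen from it, are sequences indexed by $n$. We suppress this index. A statement about such sequences *holds* if it holds for a set of indices in the ultrafilter, and limits in $n$ are taken along the ultrafilter. We write $f\lesssim f'$ if $f\le Cf'$ for a real constant $C$ independent of $n$ and of the point.

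By *diagonalization* we mean the usual saturation principle. If any finite number of a countable list of conditions can be met, then all can be met, by letting the number imposed at index $n$ grow slowly.

**Definition 8.** A *system of rank $N$* consists of:

- Radon measures $\mu,\nu$ on $X,W$ converging vaguely to Lebesgue measure;
- Borel maps $u\colon X\to\mathbb R^N$ and $v\colon W\to\mathbb R^N$;
- a Borel *slack* $\theta(x,w)=\theta'(x)\theta''(w)$ with $\theta',\theta''\ge0$.

We require $p(x,w)=\langle u(x),v(w)\rangle$ to satisfy $Fp\ge-\theta$ almost everywhere for $\mu\otimes\nu$.

A *piece* $G$ of $X$ is a sequence of Borel sets. The measures $1_G\mu$ converge to $\varphi_G\,dx$ for a *density* $0\le\varphi_G\le1$. The piece is *null* if $\varphi_G=0$. We put $\Lambda(G)=\Lambda(\{\varphi_G>0\})$, and define pieces of $W$ in the same way. Diagonalization gives two facts:

- The indicator of any Borel set $B$ is the density of a piece. Intersecting $G$ with that piece gives density $\varphi_G1_B$.
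- A decreasing sequence of pieces has a common subpiece whose density is the limit of theirs.

A *rectangle* $G\times G'$ has mass $\operatorname{mass}(\varphi_G,\varphi_{G'})$, and is *essential* if this is positive. Consider a property inherited by subrectangles. It holds *along $Z$* if, for every $\varepsilon>0$, there are finite partitions of $X$ and $W$ into pieces such that the product cells failing it have total mass below $\varepsilon$. In that case every essential rectangle contains an essential rectangle with the property.

A rectangle is *degenerate* if $|p|\lesssim\theta$ on it. A system is *trivial* if it is degenerate along $Z$, and *strong* if no essential rectangle is degenerate. Strong systems are nontrivial.

Suppose that Theorem 1 fails. Since $M_n$ is a submatrix of $M_{n+1}$, the sign-ranks are then bounded. Multiplying $(a,b)$ by $q>0$ and $(s,t)$ by $q^2$ preserves $F$, so the same bound holds for all finite rational configurations. Fine and large grids, with scaled counting measures and $\theta=0$, therefore give a strong system.

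**Through Appendix C, let $N\ge1$ be the least rank of a nontrivial system.** We will reach a contradiction.

### A.3 Rescaling and rank reduction

**Lemma 9 (Rescaling).** *There is a strong system of rank $N$.*

*Proof.* For $(x_0,w_0)\in Z$ and $\rho>0$, the substitutions
$$a=a_0+\rho a',\quad s=s_0-\rho a'b_0+\rho^2s',\quad b=b_0+\rho b',\quad t=t_0-\rho a_0b'+\rho^2t' \tag{1}$$
give $g(x,w)=\rho^2g(x',w')$. They preserve $F$ and $Z$. Take a nontrivial system of rank $N$, fix an integer $j\ge2$, and put $\eta=j^{-8}$.

*Choice of a rectangle.* Let $\kappa>0$ be the infimum, over finite partitions, of the total mass of nondegenerate cells. Choose a partition for which this total is at most $(1+\eta)\kappa$. Some essential cell $G\times G'$ has the following property: in each of its finite partitions, degenerate cells carry at most a fraction $\eta$ of its mass. Otherwise a common refinement would leave a total of at most $(1-\eta)(1+\eta)\kappa<\kappa$.

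*Choice of a box.* In the coordinates (1), consider the boxes
$$\{|a'|\le1,\ \|s'\|_\infty\le1\}\times\{\|b'\|_\infty\le1,\ \|t'\|_\infty\le2\},$$
with $a_0\in2\rho\mathbb Z$, $b_0\in2\rho\mathbb Z^2$ and $s_0\in2\rho^2\mathbb Z^2$. Their intersections with $Z$ tile $Z$.

Call a box *bad* if its intersection with $G\times G'$ contains a degenerate rectangle carrying at least a fraction $2\eta$ of the mass of that intersection. Bad boxes carry at most half the mass of $G\times G'$. For a small $c>0$ independent of $\rho\le1$, the boxes on which $\varphi_G$ or $\varphi_{G'}$ has mean below $c$ carry at most a quarter. Approximation by continuous functions in $L^1_{\rm loc}$ shows that, as $\rho\to0$, both densities are within $o(1)$ in mean of constants, on boxes carrying all but $o(1)$ of the mass.

We can thus choose a box that is not bad, on which the densities are arbitrarily close in mean to constants at least $c$, and on which the Gaussian weight is nearly constant.

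Restrict the measures to this box and to $G\times G'$. Apply (1) with $\rho/j$ in place of $\rho$, and multiply the measures by suitable constants. The new limit densities are within $1/j$ of $1$ in $L^1$ on the balls of radius $j$. The box now has $\zeta$-measure $O(j^7)$. Hence the densities of every degenerate rectangle satisfy
$$\int_Z\varphi\varphi'\,d\zeta=O(\eta j^7)=O(1/j).\tag{2}$$

*Choice of an index.* Fix a metric for vague convergence. Choose an index $n_j$ at which:

- the two measures are within $1/j$ of their limits;
- whenever $|p|\le j\theta$ on $A\times A'$, the pair $(1_A\mu,1_{A'}\nu)$ is within $1/j$ of the limit pair of some degenerate rectangle.

The second condition holds for a set of indices in the ultrafilter, since otherwise the counterexamples would themselves form a degenerate rectangle.

The data at the indices $n_j$ form a system indexed by $j$. The densities of any of its degenerate rectangles are limits of pairs satisfying (2). Truncating these pairs at $1$ does not change the limits. By Lemma 6(b), the rectangle has mass zero. ∎

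**Lemma 10 (Comparison).** *Let $\theta=\theta'(x)\theta''(w)$ and $\sigma=\sigma'(x)\sigma''(w)$ have nonnegative factors, and let $\varepsilon>0$. There are finite partitions such that, for every real $c>0$, the cells on which neither $\theta\le c\sigma$ nor $\theta\ge c\sigma$ holds have total mass below $\varepsilon$.*

*Proof.* Split off the zero sets of the four factors, where one of the inequalities holds. Split off the complements of large balls, which contribute little mass. Order what remains of $X$ by $\theta'/\sigma'$, and what remains of $W$ by $\sigma''/\theta''$, breaking ties measurably. Cut each into $M$ consecutive pieces of measure $O(1/M)$.

By monotonicity, two undecided cells $(i,j)$ and $(i',j')$ cannot have $i<i'$ and $j>j'$. So there are fewer than $2M$ of them. Each has mass $O(M^{-9/8})$ by Lemma 6(b). Take $M$ large. ∎

**Lemma 11 (Schur complement inequality).** *In a strong system of rank $N$, let $\ell,\ell'$ satisfy $\langle\ell,\ell'\rangle=1$. Then, along $Z$,*
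$$|p(x,w)|\lesssim|\langle\ell,u(x)\rangle|\,|\langle\ell',v(w)\rangle| .$$

*Proof.* Put $\sigma=\langle\ell,u\rangle\langle\ell',v\rangle$. By Lemma 10, it suffices to treat an essential rectangle on which one of $\theta$ and $|\sigma|$ dominates the other. Call the larger one $\tau$.

We have $p-\sigma=\langle u-\langle\ell,u\rangle\ell',v\rangle$, and the first vector lies in $\ell^\perp$. Thus $p-\sigma$, extended by zero outside the rectangle, is a system of rank $N-1$ with slack $2\tau$. This system is trivial by the choice of $N$. So $|p|\lesssim\tau$ along $Z$ within the rectangle. Since the original system is strong, $\tau$ must be $|\sigma|$. ∎

## Appendix B. Exclusion of Non-Archimedean Limits

The *essential span* of a measurable family of subspaces of an $N$-dimensional space is the smallest subspace containing almost all of them. If the underlying measure is nonzero, the $N$-tuples of members that span it have positive measure.

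**Lemma 12.** *Let $\mathbb F$ be an ordered topological field that is Polish and zero-dimensional. Let $U$ be a measurable map from $X$ to subspaces of $\mathbb F^N$ whose essential span along almost every line is proper. Then, on some non-null set, $U(x)$ lies in a fixed proper subspace.*

*Proof.* Identify subspaces with their orthogonal projections. The span of a tuple of subspaces is then continuous wherever its dimension is constant.

Call $(\psi,U)$ *$\gamma$-regular* if the following hold: $\psi\ge0$ is bounded, compactly supported and non-null; $U$ takes values in a compact set $\mathcal K$ on $\{\psi>0\}$; and $\psi1_{U\in D}\in H^\gamma$ for every clopen $D\subseteq\mathcal K$.

Let $S(w)$ be the essential span of $U$ along $w$, and let $k$ be the essential maximum of $\dim S$. By tightness, there is a $0$-regular pair $(\psi,U)$, with $\psi$ an indicator, such that the collinear $N$-tuples in $\{\psi>0\}$ spanning dimension $k$ have positive measure.

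The tuples in $\mathcal K^N$ spanning dimension at least $k$ form an open set. Choose a clopen subset $\mathcal C$ of it that is hit with positive measure. Let $\mathcal C_0$ be the compact subset of $\mathcal C$ where the dimension is exactly $k$. Integrating over points $x_1,\dots,x_N$ of $w$, put
$$\psi'(w)=\int 1_{\mathcal C}\big(U(x_1),\dots,U(x_N)\big)\prod_i\psi(x_i)\,da_i .$$
Almost every contributing tuple lies in $\mathcal C_0$ and spans $S(w)$. So $S$ takes values in a compact set on $\{\psi'>0\}$.

For clopen $D$, the tuples in $\mathcal C_0$ with span in $D$ form the intersection of $\mathcal C_0$ with a clopen subset of $\mathcal C$. That subset is a finite disjoint union of products of clopen sets. Hence $\psi'1_{S\in D}$ is a finite sum of products of functions $R(\psi1_{U\in D_i})$. By Lemma 6(a), after a smooth cutoff, $(\psi',S)$ is $\frac12$-regular.

Repeat the construction with $R^*$ and $(\psi',S^\perp)$. Here $S'(x)$ is the essential span of $S(w)^\perp$ over the lines through $x$ with $\psi'(w)>0$. We obtain a $1$-regular pair $(\psi'',S')$. Almost everywhere on $\{\psi''>0\}$, we have $S'(x)\ne0$ and $U(x)\perp S'(x)$.

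The countably many functions $\psi''1_{S'\in D}$ lie in $H^1$. They are therefore continuous on almost every line in any given direction. On an interval where $\psi''>0$, each $1_{S'\in D}$ is then constant, and so is $S'$. By Fubini's theorem over directions, $S'$ takes one nonzero value on a non-null set. Its orthogonal complement is the required subspace. ∎

**Normalization.** Take a strong system of rank $N$. No non-null piece has $u$ or $v$ in a hyperplane, since Lemma 11 would give an essential rectangle on which $p=0$. In particular, we may discard the null pieces where $u$ or $v$ vanishes.

We use the following form of Forster's theorem (Forster, 2002; for general measures, Dümbgen and Tyler, 2005). If a random nonzero vector $u\in\mathbb R^N$ lies in each hyperplane with probability less than $1/N$, then for some invertible $T$ the vector $Tu/|Tu|$ has second-moment matrix $I/N$.

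Apply this to $\mu$ conditioned on the unit ball. Replace $(u,v)$ by $(Tu,T^{-\top}v)$, scale both to unit length, and scale the slack accordingly. The system remains strong, and we call it *normalized*.

A normalized system has non-null pieces $G_0,G_0'$ with
$$|p|\ge 1/(4\sqrt N)\quad\text{on }G_0\times G_0'.\tag{3}$$
Indeed, choose a non-null $G_0'$ on which $v$ is within $1/(4\sqrt N)$ of a fixed unit vector $v_0$. Then take $G_0=\{|\langle u,v_0\rangle|\ge1/(2\sqrt N)\}$.

For a sequence $\lambda\ge1$, call a piece of $X$ *$\lambda$-thin* if $|\langle\ell,u\rangle|\lesssim1/\lambda$ on it for some unit vector $\ell$. Thin pieces of $W$ are defined using $v$. Call a rectangle *$\lambda$-small* if $|p|\lesssim1/\lambda$ on it. Both sides of an essential $\lambda$-small rectangle are $\lambda$-thin.

**Proposition 13.** *In a normalized system, if a non-null piece of $X$ is $\lambda$-thin, then $\lambda\lesssim1$.*

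*Proof.* Let $\mathcal T$ be the set of $\lambda$ for which a non-null $\lambda$-thin piece of $X$ exists.

*Step 1: if $\lambda\in\mathcal T$, then $\lambda$-smallness holds along $Z$.* By Lemma 11 with $\ell'=\ell$, it holds along $Z$ within any rectangle that has a $\lambda$-thin side.

Let $G$ be non-null and thin, and let $G_1$ be any non-null piece. Take a piece $G'$ whose density is the indicator of $\Lambda(G)\cap\Lambda(G_1)$. By Lemma 6(c), $G\times G'$ is essential, so $G'$ contains a non-null thin piece. That piece forms an essential rectangle with $G_1$. So $G_1$ contains a non-null thin piece.

Now take an increasing sequence of finite unions of thin pieces whose Gaussian-weighted measures approach the supremum. The complements have a common subpiece with the limiting density. It must be null, since otherwise a thin piece inside it would raise the supremum. Thus finitely many thin pieces cover all but an arbitrarily small part of $X$, which proves the claim.

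*Step 2: if $\lambda\in\mathcal T$, then $\lambda^2\in\mathcal T$.* By Step 1, there is an essential $\lambda$-small rectangle $G_1\times G_{01}'$ with $G_{01}'\subset G_0'$. By Step 1 and Lemma 6(c), there is another, $G_{01}\times G_1'$, with $G_{01}\subset G_0$ and with $\varphi_{G_1'}$ supported in $\Lambda(G_1)$. Then $G_1\times G_1'$ is essential.

Pick $x_0\in G_{01}$ and $w_0\in G_{01}'$. Apply Lemma 11 with $\ell=v(w_0)$ and $\ell'=u(x_0)/p(x_0,w_0)$. By (3), on an essential subrectangle of $G_1\times G_1'$,
$$|p(x,w)|\lesssim\frac{|p(x,w_0)|\,|p(x_0,w)|}{|p(x_0,w_0)|}\lesssim\lambda^{-2}.$$

*Step 3: a limit field.* Suppose that some $\lambda_*\in\mathcal T$ tends to infinity. For $j\ge1$, let $\lambda_j$ be the supremum of the numbers $\lambda$ such that, for some unit $\ell$,
$$\mu\{x:|x|\le j,\ |\langle\ell,u(x)\rangle|\le1/\lambda\}\ge1/j .$$
It is finite, since otherwise compactness of the sphere would give a non-null piece in a hyperplane. Each $\lambda_j$ belongs to $\mathcal T$, and each $\lambda\in\mathcal T$ satisfies $\lambda\lesssim\lambda_j$ for some $j$.

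By Step 2, $\mathcal T$ is closed under products. Therefore
$$\mathbb F=\{z:|z|\lesssim\lambda\text{ for some }\lambda\in\mathcal T\}\,\big/\,\{z:|z|\lesssim1/\lambda\text{ for all }\lambda\in\mathcal T\}$$
is an ordered field. Since $\lambda_*\to\infty$, the additive subgroups $\{|z|\lesssim1/\lambda_j\}$ form a neighborhood base at zero for its order topology. So $\mathbb F$ is metrizable and zero-dimensional. It is complete by diagonalization.

*Step 4: limit subspaces.* By Step 1, choose nested finite partitions such that the level-$j$ cells that are not $\lambda_j$-small have mass at most $2^{-j}$. A *branch* $\omega$ is a decreasing sequence of non-null pieces $G_j$, one from each level. For almost every $x$, the numbers $\varphi_G(x)$ define a probability measure $\mu_x$ on branches. Define $\nu_w$ likewise.

Let $U(\omega)\subset\mathbb F^N$ be spanned by the vectors $u(y)$, where $y$ ranges over the sequences of points lying in every $G_j$. By diagonalization, $U(\omega)\neq0$, and
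$$\ell\perp U(\omega)\ \Longrightarrow\ \sup_{G_j}|\langle\ell,u\rangle|\to0\ \text{ in }\mathbb F\text{ as }j\to\infty.\tag{4}$$

To check measurability, choose in each piece and for each $k$ a $k$-tuple of vectors $u(y)$ that maximizes the spanned volume up to a factor of two. By (4), $\dim U(\omega)$ is the largest $k$ for which these volumes do not tend to zero along $\omega$. For that $k$, the spans of the tuples converge to $U(\omega)$. Hence $U$ is Borel and is defined over a closed separable subfield. The same holds for the subspaces $V(\omega')$ built from $v$.

Let $U(x)$ and $V(w)$ be the essential spans under $\mu_x$ and $\nu_w$. By Borel–Cantelli, almost every pair of branches over $Z$ is $\lambda_j$-small at all large levels $j$. So $U(x)\perp V(w)$ almost everywhere on $Z$, and $V(w)\ne0$. Lemma 12 now gives a non-null set $B$ and a unit vector $\ell$ orthogonal in $\mathbb F^N$ to $U(x)$ for all $x\in B$.

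By (4), for each $\lambda\in\mathcal T$, the piece $\{|\langle\ell,u\rangle|\le1/\lambda\}$ has density one on $B$. Choose $j$ such that $B\cap\{|x|\le j\}$ has measure greater than $1/j$. Then $\lambda\le\lambda_j$ for every $\lambda\in\mathcal T$. This fails for $\lambda=\lambda_j\lambda_*$. ∎

## Appendix C. Proof of Unbounded Sign-Rank (Theorem 1)

A *model of type $(k,l)$* consists of the following data, which do not depend on $n$:

- Borel sets $B\subset X$ and $B'\subset W$ with $\zeta(Z\cap(B\times B'))>0$;
- bounded Borel maps $u,v$ into $\mathbb R^N$, vanishing outside $B,B'$;
- Borel fields of subspaces $U(x)\ni u(x)$ on $B$ and $V(w)\ni v(w)$ on $B'$, of dimensions $k$ and $l$.

With $p=\langle u,v\rangle$, we require:

- **(M1)** $\int_{A\times A'}Fp>0$ for all bounded non-null $A\subset B$ and $A'\subset B'$;
- **(M2)** $U(x)\perp V(w)$ almost everywhere on $Z\cap(B\times B')$.

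By Lebesgue differentiation, (M1) implies $Fp\ge0$ almost everywhere. Restricting a model to a smaller pair of sets that still meets $Z$ in positive measure gives a model.

**Step 1: models exist.** Take a normalized system, and apply Lemma 10 with $\sigma=1$. Since $|p|\le1$, no essential cell has $\theta\ge c$. So for each $c>0$, one of finitely many essential cells has $\theta\le c$. Hence $\sup\theta\to0$ on some essential rectangle $G\times G'$. If $\theta=0$, we take $G\times G'=X\times W$.

Let $\bar u\,dx$ and $\bar v\,dw$ be the vague limits of $1_Gu\,\mu$ and $1_{G'}v\,\nu$. Put $B=\{\varphi_G>0\}$ and $B'=\{\varphi_{G'}>0\}$. For $A,A'$ as in (M1), take bounded subpieces $G_A\subset G$ and $G'_{A'}\subset G'$ with densities $\varphi_G1_A$ and $\varphi_{G'}1_{A'}$. The function $F$ is continuous off a null set, and $|p|-2\theta\le Fp\le|p|$. Therefore
$$\int_{A\times A'}F\,\langle\bar u,\bar v\rangle=\lim\int_{G_A\times G'_{A'}}|p|\,d\mu\,d\nu .$$
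If this limit were zero, some $w_0$ would have $\int_{G_A}|\langle u,v(w_0)\rangle|\,d\mu\to0$. Markov's inequality would then give a non-null $\lambda$-thin piece with $\lambda\to\infty$, contradicting Proposition 13. So (M1) holds.

Lemma 7 with $m=0$ gives $\langle\bar u,\bar v\rangle=0$ almost everywhere on $Z$. The spans of $\bar u$ and $\bar v$ thus form a model of type $(1,1)$.

**Step 2: a maximal model on the whole space.** Choose a model whose type $(k,l)$ is lexicographically maximal. View it as a constant system with Lebesgue measures and zero slack. By (M1), $B\times B'$ contains no essential degenerate rectangle.

Run the proof of Lemma 9 with $G\times G'=B\times B'$. The densities are indicators, so the resulting measures can be taken to be restrictions of Lebesgue measure. We obtain a strong system with zero slack. It carries rescaled fields $U$ and $V$, which we set to zero off the supporting sets. They are orthogonal almost everywhere on $Z$.

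Normalize this system, replacing the fields by $TU$ and $T^{-\top}V$. Step 1 gives $\bar u,\bar v$ satisfying (M1) on all of $X\times W$.

Write $\Pi_S$ for the orthogonal projection onto a subspace $S$. Let $P$ and $Q$ be the weak-$*$ limits of $\Pi_U$ and $\Pi_V$. Then $\bar u\bar u^\top\preceq P\preceq I$ and $\operatorname{tr}P=k$. So the range of $P$ contains $\bar u$ and has dimension at least $k$. The same holds for $Q$, $\bar v$ and $l$. By Lemma 6(b), $\operatorname{tr}(PQ)=0$ almost everywhere on $Z$, so the ranges are orthogonal.

Restricting to sets of constant rank, maximality forces the ranks to equal $k$ and $l$ almost everywhere. We may therefore assume that our maximal model has $B=X$ and $B'=W$.

**Step 3: smoothness.** Maximality has two further consequences.

1. For almost every $x$, the essential span of $v(w)$ over the lines through $x$ is $U(x)^\perp$. Otherwise its orthogonal complement, paired with the span of $v$, would give a model with larger $k$.
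2. Let $\psi\ge0$ be bounded and compactly supported. Then $\ker R(\psi\Pi_U)(w)=V(w)$ for almost every $w$ with $R\psi(w)>0$. Otherwise these kernels would give a model with larger $l$ and $B=\{\psi>0\}$. Symmetrically, $\ker R^*(\psi'\Pi_V)=U$ almost everywhere on $\{R^*\psi'>0\}$.

Suppose that $\psi$ is non-null and $\psi\Pi_U\in H^\gamma$. The matrix $M=R(\psi\Pi_U)$ is bounded and lies in $H^{\gamma+1/2}_{\rm loc}$. Almost everywhere, it is zero or has rank $d=N-l\ge1$. Let $e_i(M)$ denote the elementary symmetric functions of its eigenvalues. Diagonalizing $M$ gives
$$e_d(M)\,\Pi_V=\sum_{i=0}^d(-1)^ie_{d-i}(M)\,M^i .$$
The right side is polynomial in the entries of $M$. After a smooth cutoff, we obtain a bounded, compactly supported, non-null $\psi'\ge0$ with $\psi'\Pi_V\in H^{\gamma+1/2}$.

Start from $\gamma=0$ and alternate between $R$ and $R^*$. By the Sobolev embedding, we reach a matrix $R^*(\psi'\Pi_V)$ of class $C^N$. Its maximal rank is $N-k$, and this rank is attained on an open set. So $\Pi=I-\Pi_U$ agrees almost everywhere with a $C^N$ field of projections on some ball $O\subset X$.

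**Step 4: the contradiction.** For $j\le N$, let $J_j(x)$ be the span of the columns of $\partial^\alpha\Pi(x)$ over $|\alpha|\le j$. Shrink $O$ so that all these spaces have constant dimension. Since $J_0\neq0$, we have $J_j=J_{j+1}$ for some $j<N$. The bundle $J_j$ is then closed under differentiation, so it is a constant subspace $J$.

By (M2), $v(w)\in J$ for almost every $w\in\Lambda(O)$. By (M1), $u(x)$ cannot be orthogonal to $J$ for almost all $x\in O$. So there is a least $m<N$ such that $u^\top\partial^\alpha\Pi\ne0$ on a non-null subset of $O$ for some $|\alpha|=m$.

Consider $(x,w)\in Z$ with $x\in O$. By (M2), $v(w+\rho\delta)=\Pi(x+\rho\delta)\,v(w+\rho\delta)$ almost everywhere. Taylor's formula for $\Pi$ and continuity of translation give, locally in measure,
$$\rho^{-m}p(x,w+\rho\delta)\ \longrightarrow\ \sum_{|\alpha|=m}\frac{\delta^\alpha}{\alpha!}\,u(x)^\top\partial^\alpha\Pi(x)\,v(w).$$
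By Lemma 7, every coefficient vanishes almost everywhere. By the first consequence in Step 3, this means that $u^\top(\partial^\alpha\Pi)\Pi=0$ almost everywhere on $O$ for all $|\alpha|=m$.

Finally, differentiate $\Pi=\Pi^2$ and multiply on the left by $u^\top$. The terms involving $u^\top\partial^\beta\Pi$ with $|\beta|<m$ vanish. Hence
$$u^\top\partial^\alpha\Pi=u^\top(\partial^\alpha\Pi)\Pi=0 .$$
This contradicts the choice of $m$, and proves Theorem 1. ∎

## Appendix D. Proofs of the Remaining Results

**Proof of Proposition 2.** (a) Fix a finite point set and linear functions $h_1,h_2$. Perturb the functions, without changing memberships, so that they are nonzero on the points and their zero lines are neither parallel nor vertical. We may also assume that the lines meet at a point whose first coordinate $t$ differs from those of the sample.

On each side of the line $x_1=t$, one of the four sign patterns is absent. So on each side the intersection is sign-represented by one of $-1$, $h_1$, $h_2$ and $h_1h_2$. Call these polynomials $q_+$ on the right and $q_-$ on the left. For large $K$, common to any finite family of intersections, the function
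$$e^{K(x_1-t)}q_+(x)+e^{-K(x_1-t)}q_-(x)$$
has the required signs. It lies in a fixed space of dimension $12$.

(b) After a perturbation, a rank-two representation gives $A_{ij}=\epsilon_i\epsilon'_j\operatorname{sign}(s_i+t_j)$ with signs $\epsilon_i,\epsilon'_j$. The matrices $E^\pm_{ij}=\exp(\pm K\epsilon_i\epsilon'_j(s_i+t_j))$ have rank at most four. If $P$ represents $B$, then $E^+_{ij}P_{ij}-E^-_{ij}$ represents $A\wedge B$ for large $K$. ∎

**Proof of Corollary 3.** On a finite set we may assume that no $h_i$ vanishes. A signed product is then represented by a polynomial of degree at most $k$.

Any other $f$ is not affine over the two-element field, so it takes the value $+1$ an odd number of times on some two-dimensional subcube. On that subcube it equals AND, up to negations of the inputs and output. Fix the other variables by constant functions and apply Theorem 1. ∎

**Proof of Theorem 4.** (a) Give abstention the score $0$, and give label $y$ the score
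$$r(x)\big(1+h(x,1)^2+h(x,2)^2+h(x,y)\big).$$
The second factor is positive and preserves the order of the labels.

(b) The linear scores $(\frac12-g_1,\ \frac12-g_2,\ 0)$ abstain at an integer point exactly when $F=+1$. Suppose that a space of dimension $m$ contains matching rejectors $r_w$ for all columns of $M_n$. For small $\varepsilon>0$, the matrix $\varepsilon-r_w(x)$ then represents $M_n$ with rank at most $m+1$. This is impossible for large $n$. ∎

**Proof of Theorem 5.** For each column $w$ of $M_n$, take the uniform distribution on the rows, with label $1$ where $F=+1$ and label $2$ elsewhere. The linear pair $r=g_1-\frac12$, $h(\cdot,1)=g_2-\frac12$, $h(\cdot,2)=0$ has zero deferral loss.

Suppose that all these distributions have surrogate infimum zero. Then each $w$ has a parameter $z_w$ with $\mathsf L<1$ on all of its labeled points.

No decision has zero loss for both labels, and every nonzero loss equals one. So for each $x$, the convex sets $\{z:\mathsf L(z,x,1)<1\}$ and $\{z:\mathsf L(z,x,2)<1\}$ are disjoint. An affine function $f_x$ therefore strictly separates the finitely many $z_w$ in the first set from those in the second. The matrix $f_x(z_w)$ represents $M_n$ with rank at most $m+1$, which contradicts Theorem 1 for large $n$. ∎
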